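# The Local Dynamics of Symmetric Relaxation Labeling: Sharp Settling Rates and Universality on Transient Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With symmetric compatibilities, nonlinear relaxation labeling increases the average local consistency. That quantity is a sum over the whole image, and it does not say when a given pixel comes to rest. We study this question on any infinite connected graph of bounded degree, for symmetric schemes of bounded range with boundedly many objects per vertex and supports bounded above and away from zero. The mean squared step at a vertex during the first $T$ iterations is at most a constant divided by the expected time that a random walk of mean duration $T$ spends there, whatever the number of objects. On every such graph this bound is attained up to a constant, by schemes whose order may grow with $T$. The worst-case rate is therefore $T^{-1/2}$ on the line and $1/\log T$ in the plane, and there is no decay in space. Moreover, on every transient graph, each finite relaxation process with positive supports, symmetric or not, is reproduced exactly at one vertex by a suitably initialized symmetric higher-order scheme. Finally, with two labels and attractive, position-dependent pairwise compatibilities, a voxel of $\mathbb Z^3$ can change its label periodically forever.

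**Keywords:** relaxation labeling processes, Baum-Eagon inequality, Liapunov functions, recurrence, asymmetric compatibilities

## 1. Introduction

The relaxation labeling algorithm of Rosenfeld, Hummel and Zucker [1] is a parallel and local computation, in which every object revises its label probabilities by consulting its neighbors. Hummel and Zucker [2] supplied a theory of consistency for such processes. Pelillo [3] then tied the original update rule to that theory. He observed that, for symmetric compatibilities of any order, the inequality of Baum and Eagon [4] forces the average local consistency to increase. For asymmetric compatibilities he showed that the local stability properties survive, although the Liapunov function is lost.

The average local consistency, however, is a sum with a term for each object. The bound that it places on the motion of any one object grows with the image, whereas the appeal of a local algorithm is that the size of the image should not matter. Two questions therefore remain. Does symmetry make a given pixel settle at a rate independent of the size of the image? And can an observer who sees a small part of a large network tell a symmetric process from an asymmetric one?

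Related questions have been studied for other systems. Moran [5] and Ginosar and Holzman [6] treated majority dynamics on infinite graphs under growth conditions, where spatially weighted Liapunov functions are available. The closest work is that of Gallay and Slijepčević [7, 8] on dissipative partial differential equations. They showed that the energy dissipated in a bounded region up to time $T$ is $O(\sqrt T)$ in dimension one and $O(T/\log T)$ in dimension two. In higher dimensions they found periodic solutions of reaction-diffusion equations with space-dependent nonlinearities. Slijepčević [9] carried the upper estimates over to continuous-time lattice systems. In image labeling, Zern, Zeilmann and Schnörr [10] analyzed assignment flows on finite graphs, obtaining convergence under symmetry assumptions and oscillating examples without them.

In this paper both questions are answered in terms of the random walk on the network, under the boundedness assumptions of Section 2. First, we bound the mean squared step at a vertex by a constant times a capacity (Theorem 3.2). This is the counterpart, for the finite steps of relaxation labeling and for general graphs, of the estimates in [8, 9].

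Our main results go in the opposite direction. The bound is attained on *every* infinite connected graph of bounded degree, at every vertex and for every time horizon, if the order of the compatibilities is unrestricted (Theorem 5.1). When the graph is transient, *every* finite process with positive supports runs exactly, iteration for iteration, inside a symmetric higher-order one (Theorem 6.1). Thus symmetry forces settling in the mean on recurrent networks, while on transient ones it excludes no behavior that an asymmetric process with positive supports can display. We also show that the contrast between $\mathbb Z^2$ and $\mathbb Z^3$ already occurs for pairwise compatibilities (Theorem 7.1). All the constructions use position-dependent compatibilities and specially chosen initial labelings.

Section 2 fixes the setting, and Section 3 proves a local form of the Baum-Eagon inequality. Section 4 develops a method for building symmetric schemes, which is applied in Sections 5 and 6. Section 7 deals with pairwise compatibilities, and Section 8 discusses the scope of the results.

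## 2. Relaxation Labeling over a Network

Throughout, $G=(V,E)$ is an infinite connected graph with degrees at most $D$. Each object $i$ sits at a vertex and has a finite set of labels. Vertices may be empty, so finite images are included. A labeling $p$ assigns a probability vector $p_i$ to each object, and is *strictly ambiguous* if all its entries lie strictly between 0 and 1. The space $\mathbb K$ of labelings is compact in the product topology.

A *symmetric scheme of type $(b,\rho,Q)$* is a formal sum $A=\sum_\alpha c_\alpha p^\alpha$ of nonconstant monomials of bounded degree, with $c_\alpha\ge0$, such that:

1. each vertex carries at most $b$ objects;
2. objects occurring in the same monomial are at distance at most $\rho$, the *range*;
3. the supports $q_i(\lambda)=\partial A/\partial p_i(\lambda)$ lie in $[q_0,Qq_0]$ on $\mathbb K$, for some $q_0>0$.

Each support is a polynomial, and the relaxation operator is

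$$(\mathcal Tp)_i(\lambda)=\frac{p_i(\lambda)q_i(\lambda)}{k_i},\qquad k_i=\sum_\mu p_i(\mu)q_i(\mu).\tag{1}$$

The degree of $A$ is the *order* of the scheme. If $A$ is homogeneous, it is the average local consistency of a symmetric array of compatibilities, and (1) is the process of [3, Sections 2 and 7]. A nonhomogeneous $A$ can be homogenized with a one-label object at each vertex. Such objects never move, and we ignore them.

The *activity* at a vertex $v$ along an orbit $p^{(t)}=\mathcal T^tp^{(0)}$ is

$$\mathrm{act}_v(t)=\sum_{i\text{ at }v}d_i(t)^2,\qquad d_i(t)=\tfrac12\sum_\lambda\big|p_i^{(t+1)}(\lambda)-p_i^{(t)}(\lambda)\big|.$$

We shall compare it with the capacity

$$\mathrm{cap}_T(v)=\inf_\phi\Big\{\sum_{uu'\in E}(\phi(u)-\phi(u'))^2+\frac1T\sum_u\phi(u)^2\Big\},\tag{2}$$

where $T\ge1$ and $\phi:V\to[0,1]$ is finitely supported with $\phi(v)=1$.

We recall some standard facts (see [11] for background). Let $\mathcal L\phi(u)=\sum_{u'\sim u}(\phi(u)-\phi(u'))$. Then $1/\mathrm{cap}_T(v)$ is the $(v,v)$ entry of $(\mathcal L+1/T)^{-1}$. It is also the expected time spent at $v$ by the walk that starts there, crosses each edge at rate one, and is stopped at an independent exponential time of mean $T$. The square-summable minimizer of (2) satisfies

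$$(\mathcal L+1/T)\phi=\mathrm{cap}_T(v)\,\mathbf 1_v,\qquad 0\le\phi\le1,\quad\phi(v)=1.\tag{3}$$

We have $0<\mathrm{cap}_T(v)\le D+1$, and $\mathrm{cap}_T(v)\to0$ as $T\to\infty$ if and only if $G$ is recurrent. On $\mathbb Z^d$ the Fourier transform shows that $\mathrm{cap}_T$ has order $T^{-1/2}$ for $d=1$, $1/\log T$ for $d=2$, and $1$ for $d\ge3$.

## 3. A Local Baum-Eagon Inequality

Let $\phi:V\to[0,1]$ be finitely supported, and write $\phi_i$ for its value at the vertex of object $i$. Let $\psi_i$ be the minimum of $\phi$ within distance $\rho$ of that vertex, and put $\delta_i=\phi_i-\psi_i$. Let $\phi_\alpha$ be the least $\phi_i$ among the objects occurring in $p^\alpha$. The weighted consistency

$$A_\phi(p)=\sum_\alpha\phi_\alpha^2c_\alpha p^\alpha$$

is a finite sum. It may decrease, but only by an amount that is quadratic in the variation of $\phi$.

**Theorem 3.1.** *For every symmetric scheme and every orbit,*

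$$A_\phi(p^{(t+1)})-A_\phi(p^{(t)})\ \ge\ \sum_ik_i\big(\tfrac12\phi_i^2d_i(t)^2-3\delta_i^2\big).$$

**Proof:** Write $p,p'$ for the two labelings. A label has probability zero under $p$ exactly when it does under $p'$. We discard such labels and the monomials containing them. Put $l_{i\lambda}=\log(p'_i(\lambda)/p_i(\lambda))$. Since $e^s\ge1+s$,

$$p'^\alpha-p^\alpha\ge p^\alpha\sum_{i,\lambda}\alpha_{i\lambda}l_{i\lambda}.$$

Now $\sum_\alpha\alpha_{i\lambda}c_\alpha p^\alpha=k_ip'_i(\lambda)$, and $\psi_i\le\phi_\alpha\le\phi_i$ whenever $i$ occurs in $p^\alpha$. Hence there are numbers $w_{i\lambda}\in[\psi_i^2,\phi_i^2]$ such that

$$A_\phi(p')-A_\phi(p)\ge\sum_ik_i\sum_\lambda w_{i\lambda}\,p'_i(\lambda)\,l_{i\lambda}.$$

Pinsker's inequality gives $\sum_\lambda p'_i(\lambda)l_{i\lambda}\ge2d_i^2$. The negative terms of this sum add up to at least $-d_i$, because $p'_i(\lambda)l_{i\lambda}\ge p'_i(\lambda)-p_i(\lambda)$. The weighted inner sum is therefore at least

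$$2\psi_i^2d_i^2-(2\psi_i\delta_i+\delta_i^2)d_i\ \ge\ \psi_i^2d_i^2-2\delta_i^2\ \ge\ \tfrac12\phi_i^2d_i^2-3\delta_i^2,$$

where we used $d_i\le1$ and $\phi_i^2\le2\psi_i^2+2\delta_i^2$. □

**Theorem 3.2.** *There is a constant $C=C(D,b,\rho,Q)$ such that every orbit of every symmetric scheme of type $(b,\rho,Q)$ over $G$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathrm{act}_v(t)\le C\,\mathrm{cap}_T(v)$$

*for all vertices $v$ and all integers $T\ge1$.*

**Proof:** Rescale $A$ so that $1\le k_i\le Q$, and take $\phi$ as in (2). Every monomial contains some object, so

$$0\le A_\phi\le\sum_i\phi_i^2k_i\le Qb\sum_u\phi(u)^2.$$

Summing Theorem 3.1 over $t<T$ gives

$$\tfrac12\sum_{t<T}\mathrm{act}_v(t)\le Qb\sum_u\phi(u)^2+3QT\sum_i\delta_i^2.$$

Each $\delta_i$ is the increment of $\phi$ along a path of length at most $\rho$ from the vertex of $i$, and each edge lies on boundedly many of these paths. By the Cauchy-Schwarz inequality, $\sum_i\delta_i^2$ is at most a constant times the first sum in (2). It remains to take the infimum over $\phi$. □

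The constant does not depend on the number of objects, the number of labels, or the order.

## 4. Building Symmetric Schemes

Our constructions rest on the fact that symmetry constrains the differences between the supports of an object but leaves the denominators in (1) almost free.

Put $s_i=\sum_\lambda p_i(\lambda)$. A *form of degree $n$* on a finite set of objects is a polynomial that is homogeneous of degree $n$ in each of them. It is determined by its values on $\mathbb K$. Handelman's theorem [12] states that a polynomial which is strictly positive on a compact convex polytope is a nonnegative combination of products of the affine functions defining the facets. After multiplying monomials by powers of the $s_i$, it follows that a polynomial positive on $\mathbb K$ agrees there, for all large $n$, with a form of degree $n$ having nonnegative coefficients.

For a formal sum $P$, write $k_i[P]=\sum_\lambda p_i(\lambda)\,\partial P/\partial p_i(\lambda)$. From now on the numbers of labels and of objects per vertex are bounded.

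**Lemma 4.1.** *Let $P$ be a formal sum with nonnegative coefficients and range $\rho$. For each $i$, let $k_i$ be a polynomial in the objects within distance $\rho$ of $i$. Suppose that all degrees and coefficients are bounded, and that $k_i-k_i[P]\ge c>0$ on $\mathbb K$. Then there is a symmetric scheme of range $2\rho$ whose supports on $\mathbb K$ are*

$$q_i(\lambda)=\partial P/\partial p_i(\lambda)+k_i-k_i[P].$$

*In particular, its denominators are the $k_i$.*

**Proof:** Let $\mathcal N_i$ be the set of objects within distance $\rho$ of $i$. Put $f_i=k_i-k_i[P]-c/2$, and fix $C\ge1+\sup_i\max f_i$. Represent $f_i$ and $C-f_i$ by forms $F_i,F_i'$ of degree $n$ on $\mathcal N_i$ with nonnegative coefficients.

One $n$ serves for all $i$. Indeed, by first subtracting a small constant we can make all coefficients of such a form strictly positive. This property is stable under perturbation, and our polynomials range over finitely many compact families of positive polynomials.

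We have $F_i+F_i'=C\prod_{j\in\mathcal N_i}s_j^n$. Put $P_i=(s_i^MF_i+F'_i)/M$. On $\mathbb K$, for $j\in\mathcal N_i$,

$$\partial P_i/\partial p_j(\lambda)=\mathbf 1_{j=i}\,f_i+Cn/M.$$

Take $M$ so large that $c_j=c/2-|\mathcal N_j|Cn/M\ge0$ for every $j$. Then $A=P+\sum_iP_i+\sum_jc_js_j$ has the required supports. □

To use potentials with coefficients of both signs we need one more notion. A polynomial *costs at most $\gamma$* if it differs by a constant on $\mathbb K$ from a polynomial in the same objects that has nonnegative coefficients and partial derivatives at most $\gamma$ on $\mathbb K$. Costs are subadditive.

**Lemma 4.2.** *(a) A monomial $cp^\alpha$ of degree $n$, with $c$ real, costs at most $n|c|$. (b) If $H,W$ are polynomials and $0<W<1$ on $\mathbb K$, the cost of $HW^n$ tends to zero exponentially in $n$.*

**Proof:** Let $s^\alpha$ be obtained from $p^\alpha$ by replacing each $p_i(\lambda)$ with $s_i$. For (a), use $cp^\alpha$ or $|c|(s^\alpha-p^\alpha)$.

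For (b), choose $\theta$ with $\max W<\theta<1$. Represent $W$ and $\theta-W$ by forms of a common degree $m$ with nonnegative coefficients. Their sum is $\theta S$, where $S=\prod s_i^m$. Both $p^\alpha W^n$ and $\theta^ns^\alpha S^n-p^\alpha W^n$ then have nonnegative coefficients and derivatives at most $(|\alpha|+mn)\theta^n$. Apply this to each monomial of $H$. □

Consequently, we may prescribe a *potential* $U$, given as a sum of local polynomials, together with denominators $k_i$. Apart from the bounds in Lemma 4.1, it suffices that each $k_i$ exceed the total cost of the terms involving $i$ by a uniform margin. The support differences $q_i(\lambda)-q_i(\mu)$ are then those of $U$. For an object with labels $\pm$, put $x=p(+)-p(-)$ and $\Delta x(t)=x(t+1)-x(t)$. Rule (1) becomes

$$k\,\Delta x=(1-x^2)\,\partial U/\partial x.\tag{4}$$

We call $\partial U/\partial x$ the *force* on the object.

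A *rotor* is a pair $x,y$ of two-label objects at one vertex, with denominators $m(3+4y^2)$ and $m(3+4x^2)$ respectively. We call $m$ its *friction*. Put $z=2(x+\mathrm iy)$ and $\nabla_z=\partial/\partial\,\mathrm{Re}\,z+\mathrm i\,\partial/\partial\,\mathrm{Im}\,z$. When $|z|=1$, equation (4) reads

$$m\,\Delta z=\nabla_zU.\tag{5}$$

A *linkage* $f$ is a product $Z_f=\prod_ez_e^{n_{fe}}$ over nearby rotors $e$, with integer exponents, where $z^{-1}$ stands for $\bar z$. Each linkage will have at most $D+3$ factors, and each rotor will occur in at most two linkages. Given *speeds* $\omega_e$ and *loads* $\pi_f$, set

$$U=\sum_e\mu_e(|z_e|^2-1)+\sum_f\pi_f\,\mathrm{Im}\,Z_f,\qquad m_e=\frac{\omega_e}{\sin\omega_e},\qquad2\mu_e=m_e(\cos\omega_e-1),\tag{6}$$

with $m_e=1$ if $\omega_e=0$.

**Lemma 4.3.** *Suppose that the speeds and loads are small enough in terms of $D$, and that*

$$\sum_en_{fe}\omega_e=0\ \text{ for all }f,\qquad\omega_e=\sum_fn_{fe}\pi_f\ \text{ for all }e.\tag{7}$$

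*Then (6) defines a symmetric scheme having the orbit $z_e(t)=e^{\mathrm i\omega_et}$.*

**Proof:** By Lemma 4.2(a), the total cost at each object is at most $1/4$, while the denominators are at least 3. So Lemma 4.1 applies. Along the proposed orbit every $Z_f$ equals 1, and therefore $\nabla_{z_e}\mathrm{Im}\,Z_f=\mathrm in_{fe}z_e$. Thus

$$\nabla_{z_e}U=(2\mu_e+\mathrm i\omega_e)z_e=m_e(e^{\mathrm i\omega_e}-1)z_e,$$

which is (5). □

The basic example is the *flow network*. Orient each edge $e$ of $G$ from $e^-$ to $e^+$ and give it a rotor, placed at $e^-$. Give each vertex $u$ a linkage, with $n_{ue}=\pm1$ if $u=e^\pm$ and $n_{ue}=0$ otherwise. The second condition in (7) says that $\omega_e=\pi_{e^+}-\pi_{e^-}$, and then

$$\sum_en_{ue}\omega_e=\mathcal L\pi(u).\tag{8}$$

Conditions (7) are thus the laws of Kirchhoff and Ohm. A steady current is carried by rotation, so it can persist in a compact state space.

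## 5. The Bound is Attained on Every Network

To match Theorem 3.2 we collect a current of order $\mathrm{cap}_T(v)$ from slow sources spread over the graph. A rotor turning at that speed would have activity of order $\mathrm{cap}_T(v)^2$ only, so we also gear the speed up to its square root.

**Theorem 5.1.** *There is $c=c(D)>0$ with the following property. For every vertex $v$ and integer $T\ge1$, there are a two-label symmetric scheme of type $(2D+5,4,36)$ over $G$ and a strictly ambiguous initial labeling such that*

$$\mathrm{act}_v(t)\ge c\,\mathrm{cap}_T(v)\qquad\text{for every }t<T.$$

*The scheme, including its order, depends on $v$ and $T$.*

**Proof:** Let $\varepsilon>0$ be small in terms of $D$, and put $\omega_0=\varepsilon\,\mathrm{cap}_T(v)$. Let $n\ge0$ be the largest integer with $4^n\mathrm{cap}_T(v)\le D+1$.

*The gears.* Choose a self-avoiding path $u_0=v,u_1,\dots$, and for $0\le j\le n$ place a rotor $\zeta_j$ of speed $2^j\omega_0$ at $u_{\min(j,n-j)}$. Both $\zeta_0$ and $\zeta_n$ sit at $v$. Put

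$$\nu_j=\omega_0\sum_{l=j}^n2^{2l-j},\qquad\nu_{n+1}=0.$$

Then $\nu_j-2\nu_{j+1}=2^j\omega_0$ and $\nu_j\le2(D+1)\varepsilon$. For $1\le j\le n$, introduce the linkage $\zeta_j\bar\zeta_{j-1}^2$ with load $\nu_j$.

*The current.* Take the flow network with loads $\pi_u=\nu_0+\varepsilon(1-\phi(u))$, where $\phi$ solves (3), and include $\zeta_0$ as an extra factor of $Z_v$. Since $\pi_v=\nu_0$, the second condition in (7) holds for every rotor. The first holds for the gear linkages. At the vertices, (3) and (8) give instead

$$Z_u(t)=\exp(\mathrm i\varepsilon\phi(u)t/T)\qquad\text{for all }u\in V.$$

*The sources.* At each $u$ add a two-label object $\xi_u$ with denominator $\max(1-\xi_u^2,3/4)$. Replace the term $\pi_u\mathrm{Im}\,Z_u$ of (6) by

$$\pi_u\,\mathrm{Im}(Z_ue^{-\mathrm i\xi_u})+\big(\pi_u+\varepsilon\phi(u)/T\big)\xi_u.\tag{9}$$

These data are not yet polynomial, but (4) makes sense for them. Put $\xi_u(t)=\varepsilon\phi(u)t/T$. Then $Z_ue^{-\mathrm i\xi_u}=1$, so the rotors obey (5) exactly as in Lemma 4.3. The force on $\xi_u$ is $\varepsilon\phi(u)/T$, and its denominator equals $1-\xi_u^2$ for $t\le T$. We have therefore solved (4) up to time $T$. The rotor $\zeta_n$ contributes $\frac14\sin^2(2^{n-1}\omega_0)$ to the activity at $v$, and the choice of $n$ gives

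$$(2^n\omega_0)^2\ge\varepsilon^2\mathrm{cap}_T(v)/4.$$

*Passing to polynomials.* Replace the exponential in (9) by a Taylor polynomial. Replace the denominator of $\xi_u$ by a uniform polynomial approximation with values in $[1/2,2]$. By Lemma 4.2(a) and the convergence of $\sum_j(j+D+3)2^j/j!$, the total cost at each object is at most $1/4$ for small $\varepsilon$, whatever the degree of the Taylor polynomial. All denominators lie in $[1/2,8]$. Lemma 4.1 thus yields a scheme of range 4 with supports in $[1/4,9]$ and at most $2D+5$ objects per vertex.

As the approximations improve, the update rule of each object converges uniformly to the continuous rule considered above. The states at $v$ up to time $T$ are finite compositions of these rules, so they converge too. A good enough approximation retains half of the activity at every $t<T$. □

In particular, consider schemes of this type on $\mathbb Z^2$. In the worst case, the activity at a given pixel first drops below a small $\eta>0$ after $\exp(\Theta(1/\eta))$ iterations. On $\mathbb Z$ the corresponding number is $\Theta(\eta^{-2})$.

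## 6. Arbitrary Compatibilities Inside Symmetric Ones

Consider now any relaxation process on finitely many objects. Denote its assignment space by $\mathbb K_0$ and its labelings by $w=(w_a)$, where $a=(j,\lambda)$ runs over object-label pairs. Its supports $g_a(w)$ may be arbitrary polynomials that are positive on $\mathbb K_0$, and we write $\Phi$ for its operator. This covers positive compatibilities of any order, with no symmetry.

**Theorem 6.1.** *Let $G$ be transient and let $v\in V$. For every such $\Phi$ there is a symmetric scheme over $G$, whose objects at $v$ include those of $\Phi$, with the following property. Each $w\in\mathbb K_0$ extends to an initial labeling whose orbit, restricted to these objects, equals $\Phi^t(w)$ for all $t\ge0$.*

The type and order of the scheme depend on $\Phi$. The statement is in the spirit of Smale's embedding of arbitrary dynamics into competitive systems [13], though the mechanism is different. The graph supplies a rotor that turns forever. This rotor drives auxiliary objects, whose denominators are modulated so that they carry copies of the numbers $g_a(w)$. The objects of $\Phi$ take their supports from these copies, and the reaction that symmetry requires is absorbed exactly.

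**Proof:** *Step 1: a rotor that never stops.* Let $h(u)$ be the probability that simple random walk from $u$ never visits $v$. Then $h(v)=0$ and $\mathcal Lh=0$ off $v$. By transience, $h>0$ at some neighbor of $v$.

Take the flow network with loads $\pi=\varepsilon_0h$, where $\varepsilon_0>0$ is small in terms of $D$. Orient the edges at $v$ outward and omit the linkage at $v$. By (8), conditions (7) hold. So some rotor at $v$ follows $z=e^{\mathrm i\theta}$, $\theta=\omega t$, with $0<\omega\le\varepsilon_0$.

All the objects added below sit at $v$. We regard $\cos(\theta+\text{const})$ and $\sin(\theta+\text{const})$ as real linear functions of $z$. As such they are bounded by 3 on all of $\mathbb K$. Put

$$F_1=\cos\theta,\quad F_2=\sin\theta,\quad F_l^\pm=F_l(\theta\pm\omega),$$
$$f_1=\tfrac1{12}\sin(\theta-\omega/2),\quad f_2=-\tfrac1{12}\cos(\theta-\omega/2),\quad\sigma=\tfrac16\sin(\omega/2).$$

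Along the rotation, $\Delta f_l=\sigma F_l$.

*Step 2: channels.* A *signal* is a polynomial $g(w)$ with $|g|\le1$ on $\mathbb K_0$. Its *channel* consists of four two-label objects $\xi_l^\pm$, $l=1,2$, which are meant to satisfy

$$\xi_l^\pm=X_l^\pm(w,z):=f_l\pm\tfrac\sigma{12}\,g(w)F_lF_l^-.\tag{10}$$

Let $\mathcal M$ be the set where $|z|=1$ and (10) holds in every channel. When $(w,z)$ moves to $(\Phi w,e^{\mathrm i\omega}z)$, relation (10) is preserved precisely if

$$\Delta\xi_l^\pm=\sigma F_l\,(1\pm\chi_l),\qquad\chi_l=\tfrac1{12}\big(g(\Phi w)F_l^+-g(w)F_l^-\big).\tag{11}$$

Note that $|X_l^\pm|\le1/2$ and $|\chi_l|\le1/2$ on all of $\mathbb K$.

Since $0<\omega<\pi/2$, the binary cubic forms $F_1^2F_1^-$ and $F_2^2F_2^-$ have no common factor. Their ideal therefore contains every binary form of degree at least five. Choose polynomials $B_l$ with $\sum_lB_lF_l^2F_l^-=|z|^6$, and define the *readout*

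$$\hat g=\frac6\sigma\sum_lB_lF_l\,(\xi_l^+-\xi_l^-).\tag{12}$$

It does not involve $w$, and it equals $g(w)$ on $\mathcal M$. On $\mathbb K$ we have $|\hat g|\le\Gamma$, where $\Gamma$ depends only on $\omega$.

We also need readouts that are positive on all of $\mathbb K$. Suppose $c\le g\le1$ with $0<c<1$. Then $g^*=((1-g)/(1-c))^{2r}$ is a signal. Give it a channel, and put

$$\tilde g=\hat g+(1-\hat g)^{2r}-(1-c)^{2r}\,\widehat{g^*}.$$

Again $\tilde g=g(w)$ on $\mathcal M$. For all real $s$ we have $s+(1-s)^{2r}\ge1/(2r)$. This is clear if $s\ge1/(2r)$, and follows from Bernoulli's inequality otherwise. Hence $\tilde g\ge1/(2r)-\Gamma(1-c)^{2r}>0$ on $\mathbb K$, once $r$ is large.

*Step 3: the objects of $\Phi$.* Rescale the $g_a$ to be at most 1. Let $\kappa(w)\in(0,1]$ be the product of the denominators of $\Phi$. Install channels for $\kappa$, $\kappa^*$, and all $g_a$, $g_a^*$ and $w_a$. Let $M$ be the largest degree of these signals. Since $\kappa\Phi$ is polynomial, so is $Y_l=\kappa^M\chi_l$ in every channel.

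For a small $\varepsilon>0$, add to the potential the term

$$U_1=\varepsilon\sum_aw_aS_a,\qquad S_a=\tilde\kappa^{M+1}\tilde g_a,$$

and give object $j$ of $\Phi$ the denominator $k_j=\varepsilon\sum_\lambda w_{j\lambda}S_{j\lambda}$.

The other terms added below will have zero $w$-derivatives on $\mathcal M$. On that set, the supports of $j$ then have the same differences and the same weighted mean as the numbers $\varepsilon S_{j\lambda}$. They consequently equal $\varepsilon\kappa^{M+1}g_{j\lambda}(w)$, and $w$ moves to $\Phi w$.

*Step 4: the channel objects.* The term $U_1$ depends on a channel only through its readout (12), and its derivative in that readout contains the factor $\tilde\kappa^M$. On $\mathcal M$, therefore,

$$\partial U_1/\partial\xi_l^\pm=\pm\varepsilon\sigma F_l\,\kappa^MH_l$$

for a polynomial $H_l(w,z)$ independent of $\varepsilon$. For a small $\nu>0$ and a large integer $n$, put

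$$W_l=1-\tfrac12(\kappa^{2M}-Y_l^2),\qquad N_l=\nu+(\varepsilon H_lY_l-\nu)W_l^n.$$

Here $1/2\le W_l<1$ on $\mathbb K$. Add the term

$$U_2=\sum\sigma F_lN_l\,(\xi_l^++\xi_l^--2f_l),$$

summed over all channels and $l=1,2$. The last factor vanishes on $\mathcal M$, so $U_2$ has zero $w$-derivatives there.

The total force on $\xi_l^\pm$ is now $\sigma F_l(N_l\pm\varepsilon\kappa^MH_l)$. By (4), we obtain (11) if this object is given the denominator

$$\big(1-(X_l^\pm)^2\big)\,\frac{N_l\pm\varepsilon\kappa^MH_l}{1\pm\chi_l}.\tag{13}$$

This is a polynomial. Indeed,

$$N_l\pm\varepsilon\kappa^MH_l=(\nu-\varepsilon H_lY_l)(1-W_l^n)\pm\varepsilon H_l(\kappa^M\pm Y_l),$$

and both summands are divisible by $\kappa^M\pm Y_l=\kappa^M(1\pm\chi_l)$.

*Step 5: the reaction on the rotor.* Define the complex polynomial

$$R=\bar z\Big(\varepsilon\sum_a\hat w_a\nabla_zS_a+\nabla_zU_2\Big).$$

On $\mathcal M$ we have $\nabla_z(U_1+U_2)=Rz$. Replace the two constants attached to the rotor $z$ in (6) by the polynomials

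$$m=\frac{\omega+\mathrm{Im}\,R}{\sin\omega},\qquad2\mu=m(\cos\omega-1)-\mathrm{Re}\,R.$$

When $|z|=1$, the term $\mu(|z|^2-1)$ exerts no force on any other object. The total force on $z$ is

$$(2\mu+\mathrm i\omega+R)z=m(e^{\mathrm i\omega}-1)z.$$

Thus $z$ and the rest of the flow network keep their speeds. By induction, the orbit that starts on $\mathcal M$ with all rotors equal to 1 stays on $\mathcal M$ and restricts to $\Phi^t(w)$.

*Step 6: the scheme exists.* It remains to check the hypothesis of Lemma 4.1. The new terms of the potential, including those in $\mu(|z|^2-1)$, are of three kinds:

1. terms coming from the constant $\nu$ in $N_l$, which do not involve $w$;
2. fixed polynomials multiplied by $\varepsilon$, of which only $U_1$ involves $w$;
3. polynomials independent of $n$, multiplied by $W_l^n$ or $nW_l^{n-1}$.

Choose first $\nu$ small, then $\varepsilon$ small, then $n$ large. By Lemma 4.2(b), the terms of the third kind have arbitrarily small cost.

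For a channel object, (13) is then at least $\nu/4$. The terms of the first kind that involve this object cost at most an absolute constant times $\nu\sigma$. This is below $\nu/8$ because $\varepsilon_0$ is small. Those of the second kind cost $O(\varepsilon)$.

For the rotor $z$, we can ensure that $|R|\le\omega/2$ on $\mathbb K$. Its denominators are then at least $3/2$, while its total cost is below 1.

For the objects of $\Phi$, fix $\gamma$ with $0<\gamma<\min_a\min_{\mathbb K}S_a$. Represent $U_1$ by $\varepsilon\sum_aw_a(S_a-\gamma)$, where each $S_a-\gamma$ is written with nonnegative coefficients by Handelman's theorem. This differs from $U_1$ by a constant on $\mathbb K$, and its derivatives are $O(\varepsilon)$. For the resulting sum $P$, we have $k_j-k_j[P]\to\varepsilon\gamma>0$ uniformly as $n\to\infty$.

Only finitely many objects have been added or altered, so all the bounds are uniform and Lemma 4.1 applies. □

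Together with Theorem 3.2, the construction identifies the networks on which symmetry controls the local dynamics.

**Corollary 6.2.** *The following conditions are equivalent.*

*(a) $G$ is recurrent.*

*(b) For every orbit of every symmetric scheme over $G$, the time average of the activity tends to zero at each vertex.*

*(c) Every orbit of every symmetric scheme over $G$ has a fixed point among its limit points.*

**Proof:** Theorem 3.2 shows that (a) implies (b). Assume (b) and enumerate the vertices. The sequence $\sum_n2^{-n}\mathrm{act}_{v_n}(t)$ has time average tending to zero, so it tends to zero along a subsequence. Compactness of $\mathbb K$ and continuity of $\mathcal T$ give (c). Finally, if $G$ is transient, the rotor of Step 1 has constant positive activity, and (c) fails. □

## 7. Second-Order Relaxation Schemes

The preceding constructions use compatibilities of high order. We now consider the simplest smoothing scheme, with one object per vertex, labels $\pm$, and pairwise compatibilities

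$$r_{ij}(\lambda,\mu)=2J_{ij}\mathbf 1_{\lambda=\mu}\quad(i\ne j),\qquad r_{ii}(\lambda,\mu)=1-\sum_jJ_{ij}.$$

Here $J_{ij}=J_{ji}\ge0$, $J_{ii}=0$ and $\sum_jJ_{ij}\le1/4$. The supports are $1\pm h_i$, where $h_i=\sum_jJ_{ij}x_j$. With a prime denoting the next iterate, (1) takes either of the equivalent forms

$$\Delta x_i=(1-x_ix_i')\,h_i,\qquad\Delta\operatorname{artanh}x_i=\operatorname{artanh}h_i.\tag{14}$$

**Theorem 7.1.** *(a) On $\mathbb Z^3$ there are weights $J_{ij}$ of bounded range and a strictly ambiguous initial labeling for which the state at the origin is periodic and takes both signs.*

*(b) On $\mathbb Z^2$, for each $\epsilon>0$, there are weights of bounded range with the following property. For all large $T$, some strictly ambiguous initial labeling makes the state at the origin change sign at least $T^{1-\epsilon}$ times in the first $T$ iterations.*

The proof uses a tree with lengthening branches, as in Doyle and Snell's treatment of Pólya's theorem [14]. At each branching, slow square waves of different phases add up to a faster one, as in a polyphase frequency multiplier. We first need an estimate for long branches.

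For an array $g_s(t)$ with $1\le s\le2L$ and $t\in\mathbb Z$, put $\|g\|_\infty=\sup_{s,t}|g_s(t)|$ and $\|g\|_1=\sum_s\sup_t|g_s(t)|$.

**Lemma 7.2.** *Let $\Lambda=\log(2L+1)$. For bounded $g$, the system*

$$\Delta\xi_s=\tfrac18(\xi_{s-1}+\xi_{s+1})+g_s\quad(1\le s\le2L),\qquad\xi_0=\xi_{2L+1}=0,$$

*has a unique bounded solution. For an absolute constant $C$, it satisfies $\|\xi\|_\infty\le C\Lambda\|g\|_1$ and $\|\Delta\xi\|_1\le C\Lambda^2\|g\|_1$.*

**Proof:** Put $L'=2L+1$. The matrix of the system has eigenvalues $\lambda_k=\frac14\cos(\pi k/L')$ and orthonormal eigenvectors $\varphi_k(s)=\sqrt{2/L'}\sin(\pi ks/L')$, for $1\le k\le2L$. We have $|\lambda_k|\ge|L'-2k|/(4L')$, so $\sum_k1/|\lambda_k|=O(L\Lambda)$.

The scalar equation $\Delta f=\lambda f+g$ has the unique bounded solution $f(t)=\sum_\tau m_\tau(\lambda)g(t-1-\tau)$. Here $m_\tau(\lambda)$ equals $(1+\lambda)^\tau$ if $\lambda<0\le\tau$, equals $-(1+\lambda)^\tau$ if $\tau<0<\lambda$, and is zero otherwise. Since $\sum_\tau|m_\tau(\lambda)|=1/|\lambda|$ and $|\varphi_k(s)\varphi_k(s')|\le2/L'$, the first bound follows.

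The kernel taking $g$ to $\Delta\xi-g$ is $\sum_k\lambda_km_\tau(\lambda_k)\varphi_k(s)\varphi_k(s')$. The sequence $\lambda_km_\tau(\lambda_k)$ has constant sign and unimodal modulus in $k$. Its largest modulus is

$$\mu_\tau=O\big(e^{-c|\tau|/L}/(1+|\tau|)\big)$$

for an absolute $c>0$. The Dirichlet kernel formula gives $\sum_{k\le j}\varphi_k(s)\varphi_k(s')=O(1/(1+|s-s'|))$, uniformly in $j$. By summation by parts, the kernel is $O(\mu_\tau/(1+|s-s'|))$. Summing over $\tau$ and over $s$ contributes a factor $O(\Lambda)$ each. □

A sequence is *$N$-antiperiodic* if $f(t+N)=-f(t)$. An example is the square wave $\mathrm{sq}_N(t)=(-1)^{\lfloor t/N\rfloor}$. For such $f$, the only $N$-antiperiodic solution of $\Delta y=f$ is

$$If(t)=-\tfrac12\sum_{j=0}^{N-1}f(t+j).$$

Hence $I\Delta f=f$ and $\|If\|_\infty\le\frac N2\|f\|_\infty$. Replacing $N$ by an odd multiple does not change $If$.

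**Proof of Theorem 7.1:** *Step 1: the tree.* For $d=2$ or $3$, fix an odd $K\ge5$ and an even $\ell$ with $\ell^{d-1}=400K$. Put

$$L_n=\ell^{n+1},\quad\Lambda_n=\log(2L_n+1),\quad a_n=2^{-n}a,\quad N_n=K^nN_0,\quad\eta=\frac1{8000K}.$$

Here $a>0$ is small in terms of $K$, and $N_0$ is an integer that is large in terms of $K$ and $a$.

The tree consists of *relays* and *lines*, and its root is the relay of level 0. A relay of level $n$ is joined with weight $a_n/8$ to the first site of its own line. The line is a path of $2L_n$ sites with weights $1/8$. Its last site is joined with weight $a_n/3200$ to each of $400K$ relays of level $n+1$.

To embed the tree in $\mathbb Z^d$, index the relays of level $n$ by $u\in\{0,\dots,\ell^n-1\}^{d-1}$. The children of $u$ are $\ell u+\{0,\dots,\ell-1\}^{d-1}$. Counting the relay as site $s=0$ of its line, place site $s$ at

$$\Big(\Big\lfloor\Big(1+\frac{(\ell-1)s}{2L_n}\Big)u\Big\rfloor,\ \ s+\sum_{j<n}(2L_j+1)\Big).$$

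This map is injective, and joined sites differ by at most $\ell$ in each coordinate. All other weights are zero.

*Step 2: the equations.* We look for $N_n$-antiperiodic sequences $x_n$ and $\xi_{n,s}$. A relay of level $n$ with *shift* $\tau$ will follow $x_n(t+\tau)$, and its line will follow $\xi_{n,s}(t+\tau)$. The root has shift 0. The children of a relay with shift $\tau$ receive the shifts $\tau+2kN_n$, $0\le k<K$, each 400 times. Put

$$\sigma_n(t)=\sum_{k=0}^{K-1}x_{n+1}(t+2kN_n),\qquad\xi_{n,0}=a_nx_n,\qquad\xi_{n,2L_n+1}=a_n\sigma_n.$$

Since $K$ is odd, $\sigma_n$ is $N_n$-antiperiodic. Equations (14) hold on the tree provided that

$$\Delta\xi_{n,s}=\tfrac18(\xi_{n,s-1}+\xi_{n,s+1})+e_{n,s},\tag{15}$$

$$e_{n,s}=-\frac{\xi_{n,s}\xi'_{n,s}}{1-\xi_{n,s}\xi'_{n,s}}\,\Delta\xi_{n,s},\qquad x_n=\tanh I(\operatorname{artanh}h_n),\tag{16}$$

where $h_n=a_n\xi_{n,1}/8+a_{n-1}\xi_{n-1,2L_{n-1}}/3200$. The second term of $h_n$ is absent for $n=0$.

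*Step 3: a truncated solution.* Fix $M$, prescribe $x_{M+1}=\mathrm{sq}_{N_{M+1}}$, and suppose that

$$CK\Lambda_nL_n\le\eta N_n\qquad(0\le n\le M).\tag{17}$$

Consider the antiperiodic families $(x_n,e_n)_{n\le M}$ with $\|x_n\|_\infty\le1$ and $\|e_n\|_1\le\eta a_n$. They form a compact convex set of finite dimension.

Given such a family, solve (15) by Lemma 7.2, counting the boundary values as sources. The total source has norm at most $Ka_n$. The solution is antiperiodic by uniqueness, and

$$\|\xi_n\|_\infty\le CK\Lambda_na_n,\qquad\|\Delta\xi_n\|_1\le CK\Lambda_n^2a_n,\qquad\|h_n\|_\infty\le CK\Lambda_na_n^2.$$

Since $\Lambda_n$ grows linearly in $n$, we can choose $a$ so small that, for every $n$,

$$\|\xi_n\|_\infty\le\tfrac12,\qquad2\|\xi_n\|_\infty^2\|\Delta\xi_n\|_1\le\eta a_n,\qquad\|\operatorname{artanh}h_n-h_n\|_\infty\le\eta a_n^2.$$

Formulas (16) then map the set continuously into itself. Brouwer's theorem gives a solution of (15) and (16) for $n\le M$.

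*Step 4: transmission along a line.* Take the alternating sum of (15) over the even sites. Since $L_n$ is even, the neighbor terms telescope to $(\xi_{n,1}-a_n\sigma_n)/8$. Applying $I$ and using (17), we obtain

$$\|I\xi_{n,1}-a_nI\sigma_n\|_\infty\le8\big(L_n\|\xi_n\|_\infty+\tfrac12N_n\|e_n\|_1\big)\le16\eta a_nN_n.$$

The odd sites give the same bound for $I\xi_{n,2L_n}-a_nIx_n$, and hence $\|I\xi_{n,2L_n}\|_\infty\le a_nN_n$. Put $w_n=N_n/(20K)$. Substituting these estimates in (16) gives

$$\big\|8a_n^{-2}\operatorname{artanh}x_n-I\sigma_n\big\|_\infty\le N_n\Big(16\eta+\frac1{100K}+4\eta\Big)=\frac{w_n}4.\tag{18}$$

*Step 5: square waves regenerate.* Call $x_n$ *sharp* if there is an integer $\tau$ such that

$$|x_n(t)-\mathrm{sq}_{N_n}(t-\tau)|\le\frac1{10K}\qquad\text{whenever }\operatorname{dist}(t-\tau,N_n\mathbb Z)>w_n.$$

The sequence $x_{M+1}$ is sharp. Suppose that $x_{n+1}$ is sharp, translate time so that its $\tau$ is 0, and write $N=N_n$.

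We have $\sum_{k<K}\mathrm{sq}_{KN}(t+2kN)=\mathrm{sq}_N(t)$. Therefore $|\sigma_n-\mathrm{sq}_N|\le1/10$ at distance more than $N/20$ from $N\mathbb Z$. At the other times, at most one of the $K$ summands is uncontrolled, so the error is at most $2+1/10$. It follows that $Y=I\sigma_n$ satisfies

$$|Y(t)-(t-N/2)|\le3N/20+1\le N/5\qquad(0\le t\le N).$$

Let $\tau'$ be the first $t\ge0$ with $Y(t)\ge0$. It lies in $[0.3N,0.7N+1]$. On $[N/10,9N/10]$ we have $\Delta Y\ge0.9$. On the rest of $[0,N)$, $Y$ has the sign of $t-\tau'$ and modulus at least $N/5$. Since $w_n\ge3$ for large $N_0$, antiperiodicity gives

$$Y(t)\,\mathrm{sq}_N(t-\tau')\ge w_n/2\qquad\text{whenever }\operatorname{dist}(t-\tau',N\mathbb Z)>w_n.$$

At these times (18) yields

$$\mathrm{sq}_N(t-\tau')\operatorname{artanh}x_n(t)\ge\frac{a_n^2w_n}{32}\ge\frac{a^2N_0}{640K}.$$

For large $N_0$ this makes $x_n$ sharp. By downward induction, $x_0$ is sharp.

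*Step 6: conclusion.* For (a), take $K=441$ and $\ell=420$. Since $\ell<K$, one $N_0$ satisfies (17) for all $M$. For each $n$, the bounds $|\xi_{n,s}|\le1/2$ and $|\operatorname{artanh}x_n|\le N_n$ do not depend on $M$. A diagonal subsequence as $M\to\infty$ therefore converges to a strictly ambiguous orbit on the whole tree. Its root is $2N_0$-periodic and sharp.

For (b), take $\ell=400K$, with $K$ so large that $\log400/\log\ell<\epsilon$. Given $T$, let $M$ be least with $L_M\ge T$. Condition (17) can be met with $N_0=O((M+1)400^M)=o(T^\epsilon)$. Start the process from the truncated solution at time 0, with $x_i=0$ at all other objects. The relays of level $M+1$ are more than $T$ tree edges from the root, so the root follows $x_0$ up to time $T$. It changes sign at least $T/N_0-3$ times. □

## 8. Summary and Discussion

For the schemes of Section 2, we have determined up to constants how much the Liapunov function of [3] restrains the motion at a single place. The worst-case mean activity over $T$ iterations has the order of $\mathrm{cap}_T(v)$. Planar images thus enjoy a guarantee that is independent of their size, although it is only logarithmic. Volumes enjoy none, even for two labels and attractive pairwise compatibilities.

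Theorem 6.1 also bears on the discussion of biological plausibility in [3], where symmetric connections are regarded as a serious restriction. Once higher-order interactions are allowed, an exact record of finitely many objects cannot establish that the surrounding network is asymmetric, if that record comes from a finite process with positive supports. A symmetric scheme on any transient graph can produce the same record.

Some limits should be kept in mind. Theorem 3.2 bounds the size of the steps, and asserts neither convergence nor consistency of limit points. The lower bounds concern prescribed vertices. Averaged over all the objects of a finite image, the mean activity is $O(1/T)$ in every dimension, as Theorem 3.1 shows with a weight that is constant near the image. We make no claim that the constructed orbits are stable or typical.

Three questions are left open. The first is whether Theorem 5.1 holds with an order independent of $T$. The second is whether pairwise compatibilities can sustain motion on every transient graph. The third is whether such motion can survive all uniformly small perturbations of the initial labeling.
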